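# State Merging from Sparse Samples and the Polynomial-Time Learning Curve of Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** How sparse can a random sample of labeled strings be before learning an arbitrary finite automaton becomes intractable? With $s$ states and $N$ possible strings, exhaustive search reaches error $\varepsilon$ from about $s/\varepsilon$ examples, whereas the classical guarantee for state merging requires all $N$ labels. We show that the geometric mean $\sqrt{sN/\varepsilon}$ suffices in polynomial time, up to logarithmic factors. The algorithm counts label conflicts between prefixes and merges them in groups of rapidly growing size. It needs no separation between states, tolerates label noise, and returns a layered automaton of width $s$. The best bound we can derive from earlier work is larger by a factor $\sqrt{s/\varepsilon}$. Under the usual hardness conjecture for sparse noisy parities, our exponents are optimal for every polynomial-time learner that tolerates an inverse-polylogarithmic relative amount of noise.

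## 1 INTRODUCTION

Inferring a deterministic finite automaton (DFA) from labeled strings is a founding problem of learning theory. We study it when the labels cover a small random fraction of the strings of a given length $\ell$. Put $N=2^\ell$. The model is

$$
(X_i,Y_i)_{1\le i\le m}\ \text{i.i.d.},\qquad X_i\ \text{uniform on }\{0,1\}^\ell,\qquad \mathbb P[Y_i=1\mid X_i=x]=\eta(x), \tag{1}
$$

with labels in $\{0,1\}$ and $\eta$ arbitrary. The risk of a classifier is $R(h)=\mathbb P[h(X)\ne Y]$.

For a prefix $p$, the *residual* of $h$ is the function $h_p:v\mapsto h(pv)$. Let $\mathcal F_s$ be the set of classifiers that have at most $s$ distinct residuals at each prefix length. These are the functions computed by layered automata with $s$ states per layer, also called ordered binary decision diagrams of width $s$. Every DFA with $s$ states defines an element of $\mathcal F_s$. We write

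$$
\mathrm{opt}=\min_{f\in\mathcal F_s}R(f)=R(f^*).
$$

Strings of length less than $\ell$ can also be handled: padding them on the left with $0\cdots01$ costs one more state.

When $\mathrm{opt}=0$ there are two baselines. Since $\log|\mathcal F_s|=O(s\ell\log 2s)$, a search for a consistent automaton attains risk $\varepsilon$ with $\tilde O(s/\varepsilon)$ examples, where $\tilde O$ hides powers of $\ell$. This takes time exponential in $s$. With $\tilde O(N)$ examples every label is seen, and one can simply merge prefixes that have equal residuals.

We ask what can be done between these extremes in time polynomial in $N$. We obtain the learning curve $sN/m^2$. It becomes nontrivial at $m\approx\sqrt{sN}$ and meets the curve $s/m$ of exhaustive search at $m\approx N$. Throughout this range, time polynomial in $N$ is also polynomial in the sample size.

### 1.1 Relation to Previous Work

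State merging for complete samples is due to Trakhtenbrot and Barzdin (1973). For incomplete samples chosen by an adversary, finding a small consistent DFA is NP-hard (Gold, 1978; Angluin, 1978; Pitt and Warmuth, 1993). Lang (1992) found experimentally that merging works on sparse uniform samples from random targets. The Abbadingo competition sought to lower the required density and produced evidence-driven state merging (Lang et al., 1998). We know of no guarantee for these heuristics on sparse samples from an arbitrary target.

Cryptographic assumptions exclude learning in time polynomial in $s$ and $\ell$ (Kearns and Valiant, 1994), even under the uniform distribution (Daniely and Vardi, 2021). These results do not determine the sample size at which learning becomes efficient. Our lower bound uses Daniely and Vardi's idea of evaluating a local generator with an automaton. Sparse parities were linked to a square-root barrier in tensor completion by Barak and Moitra (2016).

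The best earlier upper bound known to us comes from matrix completion. Cutting strings in the middle turns $f\in\mathcal F_s$ into a sign matrix of side about $\sqrt N$ with $s$ distinct rows, whose margin complexity is at most $\sqrt s$. The mistake bound of Herbster et al. (2016) then gives a learner using $\tilde O(s\sqrt N/\varepsilon)$ examples. In the Abbadingo regime, where $N$ is of order $s^2$, this is no better than a complete sample. Our bound there is $\tilde O(s^{3/2})$ for fixed $\varepsilon$.

Several of our ingredients have precedents. Ron and Rubinfeld (1995) group prefixes by their disagreement on common suffixes, whose labels they obtain by queries. Ron et al. (1998) merge states layer by layer in probabilistic automata, assuming that the states are distinguishable. Marienwald et al. (2021) analyze one round of pooling high-dimensional means selected by pairwise tests, using the fact that testing needs fewer observations than estimation. Our last step is related to the prefix covers of Gopalan et al. (2012).

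Section 2 describes the algorithm. Section 3 states a deterministic guarantee, specializes it to random samples, and gives the lower bound. The proofs are in Appendices A to E.

## 2 METHOD

We merge prefixes long before their residuals can be estimated. Each merge makes the data denser and thereby sharpens later comparisons.

### 2.1 Overview of the Approach

Suppose the labels are exact, and consider a depth with $2s$ prefixes. Many of them must share a residual. Each prefix has about $m/s$ examples spread over about $N/s$ suffixes, so almost all of its residual is unobserved when $m\ll N$. Two prefixes nevertheless have about

$$
\frac{(m/s)^2}{N/s}=\frac{m^2}{sN}
$$

observed suffixes in common. If their labels never conflict there, the residuals differ on a fraction of at most about $sN/m^2$. This is the error we aim for. Once prefixes have been pooled in sets of size $n$, two such sets share $n^2$ times as many suffixes as two single prefixes at the same depth.

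Two difficulties arise when this is repeated. First, earlier mistakes act as noise, and each merge can multiply the error by a constant. Merging every state at every depth could therefore lose a power of $N$. We use groups large enough to square the size of a state, so that each string takes part in only $O(\log\ell)$ merges.

Second, rare residuals cannot fill a large group. Dropping them would cost far more than $sN/m^2$, and comparing them on the schedule of large states would be too noisy. We therefore keep a separate reserve for each state size. A state can wait there until its descendants find enough partners.

### 2.2 Proposed Approach

A *state* $a$ at depth $t$ is a nonempty set of prefixes of length $t$. Its *children* are $a0=\{p0:p\in a\}$ and $a1=\{p1:p\in a\}$. Its *mass* and *profile* are

$$
w_a=|a|\,2^{-t},\qquad \eta_a(v)=\frac1{|a|}\sum_{p\in a}\eta(pv),\quad v\in\{0,1\}^{\ell-t}.
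$$

For $\phi,\chi:\{0,1\}^{\ell-t}\to[0,1]$, define the *conflict rate*

$$
\rho(\phi,\chi)=2^{t-\ell}\sum_v\big[\phi(v)(1-\chi(v))+\chi(v)(1-\phi(v))\big].
$$

This is the probability that independent labels drawn from $\phi$ and $\chi$ at a random suffix differ. Hence $\rho$ is symmetric, affine in each argument, and satisfies the triangle inequality. Note that $\rho(\phi,\phi)$ can be positive.

Fix integers $1\le k\le\ell$ and $J\ge1$, and set

$$
n_0=1,\qquad g_j=2^kn_j,\qquad n_{j+1}=g_jn_j,\qquad P_j=3\ell s g_j .
$$

Thus $n_j=2^{k(2^j-1)}$. A state containing $n_j$ prefixes is said to have *generation* $j$. Assume for now that estimates $\hat\rho(a,b)$ of $\rho(\eta_a,\eta_b)$ are available.

Start with the single state containing the empty prefix. For $t=1,\dots,\ell$, perform two steps.

1. **Split.** Replace every state by its two children. Let $\mathcal A_{t,j}$ be the resulting set of states of generation $j$.
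2. **Merge.** For each $j<J$, repeat the following while at least $P_j+g_j$ states of $\mathcal A_{t,j}$ are unmerged. Among these, choose a set $G$ of $g_j$ states and a center $c\in G$ minimizing $\max_{b\in G\setminus\{c\}}\hat\rho(c,b)$. Replace the members of $G$ by their union, which has generation $j+1$ and is left alone until the next depth.

The minimization only requires finding the $g_j-1$ nearest neighbors of each possible center. After round $t$, the states partition $\{0,1\}^t$.

## 3 THEORETICAL RESULTS

For $\tau>0$, let $\Omega(\tau)$ be the event that, for all $t$, all $j<J$ and all distinct $a,b\in\mathcal A_{t,j}$,

$$
\big|\hat\rho(a,b)-\rho(\eta_a,\eta_b)\big|\le\frac{\rho(\eta_a,\eta_b)}{10}+\frac{\tau\,2^t}{n_j^2}. \tag{2}
$$

The letter $C$ denotes absolute constants.

### 3.1 A General Result under Accurate Comparisons

Our first result does not depend on how the estimates are obtained.

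**Theorem 1.** *On $\Omega(\tau)$, the states present after round $\ell$ satisfy*

$$
\sum_{a\text{ of generation }J}w_a\,\rho(\eta_a,\eta_a)\le 2\cdot8^J\big(\mathrm{opt}+13\cdot2^k\ell^2s\tau\big), \tag{3}
$$

$$
\sum_{a\text{ of generation }<J}w_a\le\frac{18\,\ell s\,n_J}{N}. \tag{4}
$$

**Discussion.**

- The quantity $\rho(\eta_a,\eta_a)$ is the error made by labeling a final state with one random example from it. Inequality (3) controls this error on the large states, and (4) bounds the mass of the others.
- The factor $8^J$ depends on the number of generations rather than on the depth. A poorly fitted state may stay in reserve for many rounds. The main point of the proof is that it is charged only a fraction $O(1/\ell)$ of its error in each of them.

### 3.2 The Random Sample Setting

Let $m\le N$ and $\lambda=m/(4\ell N)$. Let $J$ be the least integer with $n_J\lambda\ge1$. Cut the sample into $\ell+1$ batches with independent Poisson sizes, of mean $\lambda N$ for the first $\ell$ batches and $\ell\lambda N$ for the last. If the sizes add up to more than $m$, return the zero classifier.

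Round $t$ uses batch $t$ only. For $a\in\mathcal A_{t,j}$ and a suffix $v$, let $y_a(v)$ be the label of a uniformly chosen example whose string lies in $\{pv:p\in a\}$, if there is one. Set $\pi_j=1-e^{-n_j\lambda}$ and

$$
\hat\rho(a,b)=\frac{\#\{v:\ y_a(v)\text{ and }y_b(v)\text{ both exist and differ}\}}{\pi_j^2\,2^{\ell-t}}. \tag{5}
$$

**Proposition 2.** *With untruncated Poisson batches and $\tau=1152\,\ell^3N/m^2$, the estimates (5) satisfy $\mathbb P[\Omega(\tau)]\ge1-1/N$.*

Finally, give each state of generation $J$ the label of a uniformly chosen example from the last batch that falls in it. All remaining strings receive label $0$. Call this classifier $\hat h$.

**Theorem 3.** *In model (1), for all $1\le s,m\le N$ and $1\le k\le\ell$, the classifier $\hat h$ is computed in time polynomial in $N$, and*

$$
\mathbb E\,R(\hat h)\le C\Big(\frac\ell k\Big)^3\Big(\mathrm{opt}+2^k\ell^5\,\frac{sN}{m^2}\Big).
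$$

With $k=1$, only logarithmic factors are lost. With $k=\lceil\gamma\ell\rceil$ for fixed $\gamma\in(0,1]$, the factor in front of $\mathrm{opt}$ is constant, and the second term grows by about $N^\gamma$.

### 3.3 Returning an Automaton of Width $s$

The classifier $\hat h$ can have many residuals, but it can be reduced without further data. Write $\mathrm{dist}$ for the normalized Hamming distance.

**Proposition 4.** *Given $s$ and the truth table of $h$, a randomized algorithm running in time polynomial in $N$ returns $\hat f\in\mathcal F_s$ with*

$$
\mathbb E\,\mathrm{dist}(\hat f,h)\le24\,\ell\,\min_{f\in\mathcal F_s}\mathrm{dist}(f,h).
$$

Apply this to $\hat h$ with $k=1$. The inequalities $\mathrm{dist}(f^*,\hat h)\le\mathrm{opt}+R(\hat h)$ and $R(\hat f)\le R(\hat h)+\mathrm{dist}(\hat f,\hat h)$ give the following.

**Corollary 5.** *For $1\le s,m\le N$, a polynomial-time learner returns $\hat f\in\mathcal F_s$ with*

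$$
\mathbb E\,R(\hat f)\le C\ell^4\,\mathrm{opt}+C\ell^9\,\frac{sN}{m^2}.
$$

*In particular, every DFA with $s$ states is learned to expected error $\varepsilon\ge C\ell^9s/N$ from $O(\ell^{9/2}\sqrt{sN/\varepsilon})$ uniform examples.*

### 3.4 A Matching Computational Lower Bound

Fix $r\ge2$, a finite set $\Gamma$ and a predicate $\psi:\Gamma^r\to\{0,1\}$. For $M$ a power of two, draw independent uniformly random tables $u_1,\dots,u_r:\{1,\dots,M\}\to\Gamma$. A *local example* is a pair

$$
\big(I,\ \psi(u_1(I_1),\dots,u_r(I_r))\oplus\xi\big).
$$

Here $I$ is uniform on $\{1,\dots,M\}^r$, and $\xi$ is an independent Bernoulli variable of mean $(\log_2M)^{-c}$. The exponent $c$ is a positive integer or $\infty$, the latter meaning no noise. For $0<\sigma<1/2$, consider the following hypothesis.

> **(H$_{\sigma,c}$)** For infinitely many $r$ there exist $\Gamma$ and $\psi$ such that no randomized algorithm running in time polynomial in $M$, given $\lceil M^{\sigma r}\rceil$ local examples, predicts the label of a fresh one with error at most $1/3$ for all large $M$.

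When $\psi$ is the parity of $r$ bits, this follows for every $\sigma<1/2$ and every finite $c$ from the *sparse noisy parity conjecture*. That conjecture says that, for each $\delta>0$, a list of $M^{r/2-\delta}$ random $r$-sparse equations with such noise is indistinguishable in polynomial time from one with random labels. Assumptions of this kind go back to Alekhnovich (2003) and Applebaum et al. (2010), and Kothari et al. (2017) give evidence for the exponent $r/2$. The usual formulation has a single table. It implies ours: split the variables into $r$ parts and keep the constant fraction of equations that have one variable in each part.

**Theorem 6.** *Assume (H$_{\sigma,c}$). Fix rationals $\alpha,\gamma>0$ and $\beta\ge0$ with $\alpha+\beta<1$, and put $s=\lceil N^\alpha\rceil$ and $\varepsilon=N^{-\beta}/4$. No randomized learner running in time polynomial in $N$ and using*

$$
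m\le(s/\varepsilon)^{1-\sigma}N^{\sigma-\gamma}
$$

*examples has expected risk at most $\varepsilon$ for all large $\ell$ and all laws (1) with $\mathrm{opt}\le\varepsilon\ell^{1-c}$. This holds whatever the form of its output.*

**Discussion.**

- Take $c=6$ and let $\sigma$ tend to $1/2$. On the laws with $\mathrm{opt}\le\varepsilon\ell^{-5}$, Corollary 5 reaches risk $\varepsilon$ from $\tilde O(\sqrt{sN/\varepsilon})$ examples. Under the sparse noisy parity conjecture, no fixed power of $N$ can be saved on this same class.
- For exactly noiseless labels our conclusion is weaker, because noiseless parities are easy to learn. The conjectured security of Goldreich's (2000) generator with XOR-majority predicates (Applebaum and Lovett, 2016) gives (H$_{\sigma,\infty}$) for some $\sigma>0$. This yields a polynomial gap from $s/\varepsilon$ whenever $\alpha+\beta<1$. Matching our upper bound would require (H$_{\sigma,\infty}$) for all $\sigma<1/2$, which is not a standard assumption.

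## 4 CONCLUSION

State merging can learn every finite automaton in polynomial time from a uniform sample whose size is, up to logarithms, the geometric mean of $s/\varepsilon$ and the number of strings. Under a standard conjecture this is optimal among learners that tolerate slight noise.

Three limitations remain. The output has $s$ states per layer, hence up to $s(\ell+1)$ states in all. The powers of $\ell$ are large, and we make no claim about practical performance. Finally, a tight lower bound for exactly noiseless labels under a standard assumption is open.

## Appendix A. Proof of Theorem 1

**Number of states.** We claim that after every round there are at most $3P_j$ states of each generation $j<J$. This is true initially. If it holds after round $t-1$, then

$$
|\mathcal A_{t,j}|\le6P_j\qquad(j<J). \tag{6}
$$

Fewer than $P_j+g_j\le\frac43P_j$ of these states remain unmerged. No merge creates a state of generation $0$. For $j\ge1$ we have $g_j\ge4$, so the number of states of generation $j$ created in round $t$ is at most

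$$
\frac{6P_{j-1}}{g_{j-1}}=18\ell s=\frac{6P_j}{g_j}\le\frac32P_j .
$$

The claim follows by induction. After round $\ell$, the generations below $J$ therefore have mass at most

$$
\sum_{j<J}\frac{3P_jn_j}{N}=\frac{9\ell s}{N}\sum_{j<J}n_{j+1}\le\frac{18\ell s\,n_J}{N},
$$

which is (4).

**Misfit.** For a state $a$ at depth $t$, define its misfit

$$
e_a=\min_{q\in\{0,1\}^t}\rho(\eta_a,f^*_q).
$$

The minimum runs over at most $s$ distinct functions. For every $q$ we have $\rho(\eta_a,f_q^*)=\frac12\rho(\eta_{a0},f^*_{q0})+\frac12\rho(\eta_{a1},f^*_{q1})$. Consequently

$$
w_{a0}e_{a0}+w_{a1}e_{a1}\le w_ae_a. \tag{7}
$$

Let $E_0=\mathrm{opt}$, which is the misfit of the initial state. For $j\ge1$, let $E_j$ be the sum of $w_ae_a$ over all states of generation $j$ created by a merge, at any depth.

The states of generation $j$ form a forest under splitting, and $E_j$ is the sum of $w_ae_a$ over its roots. By (7), every family $\mathcal B$ in this forest in which no state descends from another satisfies

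$$
\sum_{a\in\mathcal B}w_ae_a\le E_j. \tag{8}
$$

This applies to each $\mathcal A_{t,j}$ and to the final states of generation $j$. Let $\mathcal M_{t,j}\subseteq\mathcal A_{t,j}$ be the set of states merged in round $t$. Then (8) also applies to $\bigcup_t\mathcal M_{t,j}$, since merged states are leaves of the forest.

**One merge.** Fix $t$ and $j<J$, and write $g=g_j$, $A=|\mathcal A_{t,j}|$ and $\zeta=\tau2^t/n_j^2$. Suppose that $T\ge1$ merges are made in $\mathcal A_{t,j}$. The stopping rule gives

$$
A-Tg\ge P_j=3\ell sg. \tag{9}
$$

Sort the misfits in $\mathcal A_{t,j}$ as $e_{(1)}\le\dots\le e_{(A)}$, and put $\theta_i=e_{((i-1+s)g)}$ for $1\le i\le T$.

Before the $i$-th merge, $(i-1)g$ states have been removed. At least $sg$ available states therefore have misfit at most $\theta_i$. Among them, $g$ share a nearest residual of $f^*$, so their pairwise conflict rates are at most $2\theta_i$. By (2), their estimated rates are at most $2.2\,\theta_i+\zeta$.

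The selected group $G_i$ and its center do at least as well. Using (2) again, every other member of $G_i$ has conflict rate with the center at most

$$
\frac{2.2\,\theta_i+2\zeta}{0.9}\le\frac52(\theta_i+\zeta).
$$

Any two distinct members thus have conflict rate at most $5(\theta_i+\zeta)$.

Let $a_i$ be the union of the members of $G_i$. Fix $b'\in G_i$, and let $\phi$ be its nearest residual. For every $b\in G_i$, including $b=b'$,

$$
\rho(\eta_b,\phi)\le e_{b'}+5(\theta_i+\zeta).
$$

The members have equal sizes, so $\eta_{a_i}$ is the average of their profiles. Since $\rho$ is affine in each argument, $e_{a_i}$ obeys the same bound. Summing over $b'$ gives

$$
g\,e_{a_i}\le\sum_{b\in G_i}e_b+5g\theta_i+5g\zeta. \tag{10}
$$

**One round.** The quantity $g\theta_i$ is at most the sum of the $g$ sorted misfits that follow position $(i-1+s)g$. These blocks of positions are disjoint and, by (9), do not extend beyond $A$. Hence

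$$
\sum_{i=1}^Tg\theta_i\ \le\ \sum_{i=1}^{Tg}e_{(i)}+\sum_{i=Tg+1}^{Tg+sg}e_{(i)}\ \le\ \sum_{b\in\mathcal M_{t,j}}e_b+\frac1{3\ell}\sum_{b\in\mathcal A_{t,j}}e_b .
$$

For the first sum we used $|\mathcal M_{t,j}|=Tg$. The second consists of the $sg$ smallest among the last $A-Tg\ge3\ell sg$ sorted values.

Now sum (10) over $i$ and multiply by the common mass $n_j2^{-t}$ of the states in $\mathcal A_{t,j}$. By (6), the terms involving $\zeta$ contribute at most $30P_j\tau/n_j=90\cdot2^k\ell s\tau$. We obtain

$$
\sum_{i=1}^Tw_{a_i}e_{a_i}\le6\sum_{b\in\mathcal M_{t,j}}w_be_b+\frac5{3\ell}\sum_{b\in\mathcal A_{t,j}}w_be_b+90\cdot2^k\ell s\tau .
$$

This also holds when $T=0$.

**All rounds.** Summing over $t$ and applying (8) gives

$$
E_{j+1}\le\Big(6+\frac53\Big)E_j+90\cdot2^k\ell^2s\tau\le8E_j+90\cdot2^k\ell^2s\tau .
$$

As $90/7<13$, it follows that $E_J\le8^J(\mathrm{opt}+13\cdot2^k\ell^2s\tau)$. The triangle inequality gives $\rho(\eta_a,\eta_a)\le2e_a$. Applying (8) to the final states of generation $J$ proves (3). ∎

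## Appendix B. Proof of Proposition 2

Condition on everything before round $t$. This fixes $\mathcal A_{t,j}$ and does not affect the law of batch $t$.

The sets $\{pv:p\in a\}$ are disjoint for distinct pairs $(a,v)$. By Poisson splitting, the records $y_a(v)$ are independent. Each exists with probability $\pi_j$ and, given that it exists, is Bernoulli with mean $\eta_a(v)$.

For $a\ne b$, the numerator $Z$ of (5) is therefore a sum of independent Bernoulli variables, with mean $\bar Z=\pi_j^22^{\ell-t}\rho(\eta_a,\eta_b)$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$
|Z-\bar Z|\le\sqrt{2\bar Zx}+\frac x3\le\frac{\bar Z}{10}+6x .
$$

For $j<J$ we have $n_j\lambda<1$, so $\pi_j\ge n_j\lambda/2$. With $x=3\ell$, the additive error after normalization is at most

$$
\frac{18\ell}{\pi_j^2\,2^{\ell-t}}\le\frac{72\,\ell}{\lambda^2N}\cdot\frac{2^t}{n_j^2}=\frac{\tau\,2^t}{n_j^2}.
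$$

Each round has at most $N^2/2$ unordered pairs of states. The total failure probability is thus at most $\ell N^2e^{-3\ell}\le\ell N^{-2}\le1/N$. ∎

## Appendix C. Proof of Theorem 3

Each round involves at most $N$ states and $N$ merges, so the running time is polynomial in $N$.

If $m<4\ell\sqrt N$, the claimed bound exceeds $1$ for $C\ge16$. Assume therefore that $m\ge4\ell\sqrt N$, so that $1<1/\lambda\le\sqrt N$. Then $J\ge1$ and $n_{J-1}<1/\lambda\le2^{\ell/2}$. This gives $k(2^{J-1}-1)<\ell/2$, and hence

$$
2^J\le\frac\ell k+2\le\frac{3\ell}k,\qquad n_J=2^kn_{J-1}^2\le\frac{2^k}{\lambda^2}. \tag{11}
$$

The total batch size is Poisson with mean $m/2$. By Chebyshev's inequality, it exceeds $m$ with probability at most $2/m$. We may thus analyze untruncated batches and add $2/m$ to the risk.

Condition on the final partition, which is independent of the last batch. A state $a$ of generation $J$ receives no example from that batch with probability $e^{-n_J\ell\lambda}\le1/N$. Otherwise its label is Bernoulli with mean $\eta_a$, and its expected error on a fresh example from $a$ is $\rho(\eta_a,\eta_a)$. Theorem 1 and Proposition 2 now yield

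$$
\mathbb E\,R(\hat h)\le2\cdot8^J\big(\mathrm{opt}+13\cdot2^k\ell^2s\tau\big)+\frac{18\ell s\,n_J}{N}+\frac2N+\frac2m .
$$

By (11), $8^J\le27(\ell/k)^3$, and the second term is at most $288\cdot2^k\ell^3sN/m^2$. Since $m\le N$, the last two terms add up to at most $4N/m^2$. Substituting $\tau=1152\,\ell^3N/m^2$ completes the proof. ∎

## Appendix D. Proof of Proposition 4

We use the following result of Jain and Vazirani (2001). Given finitely many points in a metric space, one can choose in polynomial time at most $s$ of them as centers so that the average distance to the nearest center is within a factor $6$ of the best such choice.

Let $f\in\mathcal F_s$ be closest to $h$, and put $\delta=\mathrm{dist}(f,h)$. At depth $t$, the points are the residuals $h_p$, counted with multiplicity. Group the prefixes according to $f_p$, and in each group take the $h_p$ closest to the common residual of $f$. By the triangle inequality, these centers have average cost at most $2\delta$.

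The algorithm therefore finds a partition of $\{0,1\}^t$ into at most $s$ cells with average cost at most $12\delta$. If $p$ is uniform and $p'$ is uniform in the cell of $p$, then $p'$ is also uniform. Passing through their common center gives

$$
\mathbb E\,\mathrm{dist}(h_p,h_{p'})\le24\delta. \tag{12}
$$

Choose a uniformly random representative in every cell at every depth, independently. Take the cells as the states of a layered automaton. From a cell with representative $p$, the letter $x$ leads to the cell containing $px$. At depth $\ell$, output the value of $h$ at the representative. The resulting function $\hat f$ belongs to $\mathcal F_s$.

Run this automaton on a uniform string $X$ with letters $X^1,\dots,X^\ell$, and let $p_t$ be the representative reached at depth $t$. Suppose that $p_{t-1}$ is uniform and independent of $X^t,\dots,X^\ell$, as is the case for $t=1$. Then $p_{t-1}X^t$ is uniform. The representatives at depth $t$ are independent of $X$ and of the earlier representatives. So, given $p_{t-1}X^t$, the prefix $p_t$ is uniform in its cell. Both prefixes are independent of the remaining letters, and the induction continues.

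Put $H_t=h(p_tX^{t+1}\cdots X^\ell)$. By (12), $\mathbb P[H_t\ne H_{t-1}]\le24\delta$. Since $H_0=h(X)$ and $H_\ell=\hat f(X)$, a union bound over $t$ gives the result. ∎

## Appendix E. Proof of Theorem 6

Suppose that such a learner exists. Take $r,\Gamma,\psi$ from (H$_{\sigma,c}$) with $r-1>\max(1/\alpha,1/\gamma)$. Constants in $O(\cdot)$ may depend on all fixed parameters. Put $c_0=\lceil r\log_2|\Gamma|\rceil+1$ and

$$
\ell_0=\lfloor\beta\ell\rfloor,\qquad \mu=\Big\lceil\frac{(1-\alpha)\ell-\ell_0+c_0}{r-1}\Big\rceil,\qquad \ell_1=\ell-\ell_0-r\mu,\qquad M=2^\mu .
$$

Then $M^{r-1}=\Theta(N^{1-\alpha-\beta})$, so $N$ is polynomial in $M$. Moreover, $\ell_1+\mu+c_0\le\alpha\ell$, and $\ell_1=\alpha\ell-\mu-O(1)$ is positive for large $\ell$. When $\ell$ increases by one, $\mu$ changes by at most one. Hence every large power of two occurs as $M$.

**The target.** Split a string into $\ell_0$ initial bits, a slot number $z\in\{0,1\}^{\ell_1}$, and $r$ indices $I_1,\dots,I_r$ of $\mu$ bits each. Give every slot its own independent random tables. If the initial bits are not all zero, the label is $0$. Otherwise it is the label of a local example at $I$ for the tables of slot $z$.

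An automaton computing the noiseless label needs one rejecting state. Apart from that, it only has to remember the slot, the table values found so far, and the part of the current index already read. Its width is at most

$$
1+2^{\ell_1}|\Gamma|^rM\le2^{\ell_1+\mu+c_0}\le s .
$$

Since $\mu=\Theta(\ell)$, for large $\ell$ and every choice of tables,

$$
\mathrm{opt}\le2^{-\ell_0}\mu^{-c}\le8\varepsilon\mu^{-c}\le\varepsilon\ell^{1-c}.
$$

The learner's guarantee therefore applies.

**The reduction.** We are given local examples for unknown tables. Choose a uniform slot $z^*$ and draw tables for all the other slots. To produce a training example, draw its first $\ell_0+\ell_1$ bits uniformly. If they equal $0^{\ell_0}z^*$, complete it with the next given local example. Otherwise complete and label it directly. Run the learner on $m$ such examples to obtain a classifier $h$. On a fresh index $I$, predict $h(0^{\ell_0}z^*I)$.

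Suppose first that the supply of local examples is unlimited. Given all the tables, the training sample is i.i.d. from the law described above. Furthermore, $z^*$ is independent of the tables and the sample taken together. The test string is thus a fresh uniform string among those beginning with $0^{\ell_0}$. The prediction error is at most $2^{\ell_0}\varepsilon\le1/4$.

The expected number of local examples used is $m2^{-\ell_0-\ell_1}=mM^r/N$. By the assumption on $m$,

$$
\frac mN=O\big(N^{-(1-\sigma)(1-\alpha-\beta)-\gamma}\big)=O\big(M^{-(1-\sigma)(r-1)}N^{-\gamma}\big).
$$

This expected number is therefore $O(M^{\sigma r+1-\sigma}N^{-\gamma})$. It is $o(M^{\sigma r})$, because $M=O(N^{1/(r-1)})$ and $1/(r-1)<\gamma$.

By Markov's inequality, a supply of $\lceil M^{\sigma r}\rceil$ local examples runs out with probability $o(1)$. We have obtained a predictor running in time polynomial in $M$ with error $1/4+o(1)$, which contradicts (H$_{\sigma,c}$). ∎
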